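# State-Dependent Channels with a Partially Message-Cognizant Helper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate-limited helper observes the states of a state-dependent discrete memoryless channel noncausally and describes them to both encoder and decoder. The least rate at which it must be informed about the message in order to attain the message-cognizant capacity is determined, in single-letter form, for every such channel without feedback. For fixed nontrivial alphabets, state law, and positive help rate, almost every channel is shown to require the full message rate, even with feedback. When the state is determined by the input and output, the capacity is derived for all rates, with and without feedback.

## 1 Introduction and Main Results

Lapidoth, Wang, and Yan [1] found the capacity of a state-dependent discrete memoryless channel (SD-DMC) whose helper knows both the state sequence and the message. Knowing the message can increase capacity [1], [2], but the message has to reach the helper somehow. We ask how much of it must. The encoder is given a rate-limited link to the helper, and we seek the least rate on this link at which no capacity is lost.

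The answer has a single-letter form for every finite SD-DMC. It involves the Gács–Körner common part of the state and the input-output pair, which plays no role in the capacity itself.

Feedback is also of interest, because on the Gaussian channel it allows a message-oblivious helper to attain the message-cognizant capacity [3]. Generic finite channels turn out to be at the opposite extreme: with or without feedback, no positive rate of the message can be withheld from the helper.

Other intermediate forms of cognizance have been studied. The helper of [4] is causal, cribs past inputs, and assists only the encoder. The relay of [5] confers with the encoder but learns the states strictly causally. Cover and Kim [6] treat message-oblivious help to the decoder alone, when the state is determined by the input and output. In spirit, our question resembles Cover's critical-rate problem for the relay channel [7], which El Gamal, Gohari, and Nair [8] solve for a class of channels by examining when a converse is tight. To our knowledge, the threshold studied here has not been considered before.

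### 1.1 Problem Formulation

The channel $W(y|x,s)$ has finite alphabets $\mathcal X,\mathcal S,\mathcal Y$. Its states are IID according to a positive PMF $Q_S$ and are independent of the message $M$, which is uniform over $2^{nR}$ values. Logarithms are to base 2. We call $W$ *positive* if all its entries are.

A blocklength-$n$ scheme with help rate $R_h$ and *cognizance rate* $R_c$ consists of mappings

$$J=g(M),\qquad T=h(S^n,J),\qquad X^n=f(M,T),\qquad \hat M=\psi(Y^n,T),\tag{1}$$

where $J$ takes at most $2^{nR_c}$ values and $T$ at most $2^{nR_h}$. The capacity $C(R_h,R_c)$ is the supremum of the rates $R$ for which $\Pr[\hat M\ne M]$ can be made to vanish. With feedback, the inputs have the form $X_k=f_k(M,T,Y^{k-1})$, and the capacity is denoted $C_{\rm fb}(R_h,R_c)$.

Taking $J=M$ gives the setting of [1], whose capacity we denote $C(R_h)$. Feedback does not increase it (see Proposition 4). The *critical cognizance rate* is

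$$R_c^*\triangleq\inf\{R_c\ge0: C(R_h,R_c)=C(R_h)\},\tag{2}$$

and $R^*_{c,\rm fb}$ is defined likewise from $C_{\rm fb}$. Thus $R^*_{c,\rm fb}\le R_c^*\le C(R_h)$.

### 1.2 Main Results

We begin by putting the capacity formula of [1] in a convenient form.

**Definition 1.** Let $\mathcal Q$ be the set of PMFs

$$Q_S(s)\,Q_{U|S}(u|s)\,Q_{X|U}(x|u)\,W(y|x,s)\tag{3}$$

with $U$ finite-valued and $L\triangleq R_h-I(U;S)\ge0$. Let $\mathcal Q^*$ comprise the members of $\mathcal Q$ that maximize $I(U,X;Y)+L$.

**Proposition 1.** The message-cognizant capacity satisfies

$$C(R_h)=\max_{\mathcal Q}\{I(U,X;Y)+L\}=R_h+\max_{Q_{X|S}:\,I(X;S)\le R_h}\{I(X;Y)-I(X;S)\}.\tag{4}$$

A PMF in $\mathcal Q$ belongs to $\mathcal Q^*$ if, and only if, its $Q_{X|S}$ attains the last maximum and $I(U;S|X,Y)=0$.

*Proof.* By [1, Theorem 1], $C(R_h)$ is the maximum of $I(U;Y|V)-I(U;S|V)+R_h$ over the PMFs $Q_VQ_SQ_{U|S,V}Q_{X|U,V}W$ with $I(U;S|V)\le R_h$. Treating $(U,V)$ as the auxiliary variable in (3) shows that $C(R_h)$ is at most the first maximum in (4). Using $(U,X)$ from (3) as the auxiliary variable of [1], with $V$ constant, gives the reverse inequality.

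Under (3),

$$I(U;S)=I(X;S)+I(U;S|X)=I(X;S)+I(U;Y|X)+I(U;S|X,Y).$$

Hence $I(X;S)\le R_h$ and

$$I(U,X;Y)-I(U;S)=I(X;Y)-I(X;S)-I(U;S|X,Y).$$

The last term vanishes for $U=X$, and the remaining claims follow. ∎

**Definition 2.** Given $Q\in\mathcal Q$ and $u$, form the bipartite graph that joins $s$ to $(x,y)$ whenever $Q(u,s,x,y)>0$. Let $K$ be the connected component that contains $S$ in the graph of $U$.

This is the Gács–Körner common part [9] of $S$ and $(X,Y)$ given $U$. It can be computed in two ways, $K=\kappa(U,S)=\kappa'(U,X,Y)$. Since $X$ and $S$ are independent given $U$,

$$I(X;Y|U,K)=I(X;Y,K|U)=I(X;Y|U)+H(K|U,Y).\tag{5}$$

**Theorem 1.** For every SD-DMC without feedback and every $R_h\ge 0$,

$$R_c^*=\min_{Q\in\mathcal Q^*}\Big\{I(U;Y)+\big[R_h-I(U;S)-H(K|U,Y)\big]^+\Big\}.\tag{6}$$

The infimum in (2) is attained, and $|\mathcal U|\le|\mathcal X||\mathcal S|+5$ suffices.

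*Proof.* See Section 2 for achievability and Section 3 for the converse. ∎

In particular, message cognizance is useless exactly when some $Q\in\mathcal Q^*$ has $U$ independent of $Y$ and $R_h\le I(U;S)+H(K|U,Y)$.

The auxiliary variable can often be eliminated. Let $\Phi\triangleq Q_{S|X}(\cdot|X)$ be the posterior of the state given the input, viewed as a random variable.

**Corollary 1.** Suppose that $W$ is positive, or that every maximizing $Q_{X|S}$ in (4) has $I(X;S)=R_h$. Then

$$R_c^*=C(R_h)-\max I(X;Y|\Phi),$$

where the maximum is over the maximizing $Q_{X|S}$.

*Proof.* Let $Q\in\mathcal Q^*$. If $W$ is positive, then $K$ is constant given $U$. Moreover, Proposition 1 gives $Q(u|x,s)=Q(u|x,s,y)=Q(u|x,y)$ for every $y$ whenever $Q(x,s)>0$, so $U - X - S$ is a Markov chain. In the other case $I(U;S)=I(X;S)=R_h$, which yields $L=0$ and the same chain.

In both cases the expression in (6) equals $C(R_h)-I(X;Y|U)$. Combining $U-X-S$ with $X-U-S$ gives

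$$Q_{S|U=u}=Q_{S|X=x}\quad\text{whenever }Q(u,x)>0.\tag{7}$$

Thus $\Phi$ is a function of $U$, and

$$I(X;Y|U)=H(Y|U)-H(Y|X)\le I(X;Y|\Phi).$$

The choice $U=\Phi$ lies in $\mathcal Q^*$ and attains equality. ∎

**Theorem 2.** Fix alphabets of size at least two, the PMF $Q_S$, and $R_h>0$. For Lebesgue-almost every $W$,

$$R^*_{c,\rm fb}=R_c^*=C(R_h).$$

*Proof.* See Section 4. ∎

**Theorem 3.** Suppose that the state is determined by the input and output, i.e., $W(y|x,s)W(y|x,s')=0$ whenever $s\ne s'$. Then, for all $R_h,R_c\ge0$,

$$C(R_h,R_c)=\max_{\mathcal Q}\min\{I(U,X;Y)+L,\ R_c+I(X;Y|U)+L,\ R_c+I(X;Y|U,S)\},\tag{8}$$

$$C_{\rm fb}(R_h,R_c)=\max_{\mathcal Q}\min\{I(U,X;Y)+L,\ R_c+I(X;Y|U,S)\}.\tag{9}$$

*Proof.* Here $K$ can be identified with $S$, so Propositions 2 and 4 below match. ∎

**Remark.** For general channels, we determine neither $C(R_h,R_c)$ below the threshold nor $R^*_{c,\rm fb}$. Propositions 2–4 only bound them. Theorem 2 asserts that a loss occurs, not that it is large.

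### 1.3 Discussion

The following cases illustrate the results.

*Modulo-additive noise.* Let $Y=X\oplus S$ over an alphabet $\mathcal A$, so that $C(R_h)=\log|\mathcal A|-H(S)+R_h$ [1]. A constant $U$ and a uniform $X$ are optimal and give $H(K|U,Y)=H(S)$. Since the last term in (8) is at most $R_c+\log|\mathcal A|$, we obtain

$$R_c^*=[R_h-H(S)]^+.$$

For $0<R_h\le H(S)$, no cognizance is needed. By Theorem 2, however, arbitrarily small perturbations of this channel need full cognizance. The critical rate is therefore discontinuous in $W$.

*Binary adder.* Let $Y=X+S$ over the integers, with $X$ binary and $S$ an equiprobable bit. Then $I(X;Y)-I(X;S)=H(Y)-1$. This concave function of $Q_{X|S}$ has a unique unconstrained maximizer: the binary symmetric channel of crossover probability $1/3$. Under it, $I(X;S)=\theta\triangleq 5/3-\log3$.

If $0<R_h\le\theta$, concavity forces every maximizer in (4) to have $I(X;S)=R_h$. The two inputs then have different posteriors, so $R_c^*=C(R_h)$ by Corollary 1.

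If $R_h\ge1$, then $C(R_h)=R_h+\log3-1$. Every $Q\in\mathcal Q^*$ satisfies $I(X;Y|U,S)\le H(X|S)=\log3-2/3$, with equality for $U=S$. Consequently,

$$R_c^*=R_h-1/3.$$

This is strictly less than the capacity. It is also strictly more than the gain $R_h+\log 3-2$ over the message-oblivious capacity, which is one bit.

## 2 Achievability

**Proposition 2.** For every $Q\in\mathcal Q$,

$$C(R_h,R_c)\ge\min\{I(U,X;Y)+L,\ R_c+I(X;Y|U)+L,\ R_c+I(X;Y|U,K)\},\tag{10}$$

$$C_{\rm fb}(R_h,R_c)\ge\min\{I(U,X;Y)+L,\ R_c+I(X;Y|U,K)\}.\tag{11}$$

For $Q\in\mathcal Q^*$, it follows from (5) that the right side of (10) equals $C(R_h)$ if, and only if, $R_c$ is at least the expression in (6). This gives the direct part of Theorem 1.

To prove the proposition, we superimpose a message unknown to the helper on the scheme of [1], and apply the hash-and-forward technique of [6] to $K^n$. We use the typicality lemmas of [10, Chapters 2 and 3].

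*One block.* Let $m_0$, of rate $R_0$, be known to the encoder and helper. Let $m_1$, of rate $R_1$, be known to the encoder only. Draw codewords $u^n(m_0,t)$ IID according to $Q_U$, with $t$ of rate $I(U;S)+\epsilon$. On each of them, superimpose codewords $x^n(m_0,t,m_1)$ drawn according to $Q_{X|U}$. Independently, assign every possible sequence $k^n$ a uniform hash $\beta(k^n)$ of rate $\rho$.

The helper announces a $t$ for which $u^n(m_0,t)$ is jointly typical with $s^n$, and computes $k^n=\kappa(u^n,s^n)$ componentwise. The encoder sends $x^n(m_0,t,m_1)$. By the covering and conditional typicality lemmas, $(u^n,s^n,x^n,y^n)$ is typical with high probability. In that case we also have $k^n=\kappa'(u^n,x^n,y^n)$.

The decoder first finds $m_0$ by testing $u^n(\cdot,t)$ for joint typicality with $y^n$. The codewords of the other values of $m_0$ are independent of $(t,y^n)$, so this succeeds if $R_0<I(U;Y)$.

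Suppose that the decoder is also told $\beta(k^n)$. It then seeks an $m_1'$ whose codeword $\tilde x^n$ is jointly typical with $(u^n,y^n)$ and for which $\tilde k^n=\kappa'(u^n,\tilde x^n,y^n)$ has the correct hash. A wrong codeword is conditionally independent of $(y^n,k^n)$ given $u^n$. It can pass the test in two ways, where $\delta$ below vanishes with the typicality parameter:

- If $\tilde k^n=k^n$, then $(u^n,\tilde x^n,y^n,k^n)$ must be typical. This has probability at most $2^{-n(I(X;Y,K|U)-\delta)}$.
- If $\tilde k^n\ne k^n$, then both typicality and a hash collision are needed. This has probability at most $2^{-n(I(X;Y|U)+\rho-\delta)}$.

By (5), decoding succeeds when

$$R_0<I(U;Y),\qquad R_1<I(X;Y|U)+\min\{\rho,H(K|U,Y)\}.\tag{12}$$

A message of rate zero is simply omitted. If $I(U;S)=0$, no index $t$ is needed. Otherwise $R_h>0$, and the excess $\epsilon$ is absorbed by idling for a small fraction of the time. We ignore such arbitrarily small rate adjustments below.

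*Without feedback.* After sending $t$, the helper has rate $L$ left. It sends the hash at rate $\rho=\min\{L,H(K|U,Y)\}$ and forwards message bits at rate $L-\rho$. These bits and $m_0$ must be supplied through $J$. The total rate is

$$I(X;Y|U)+\rho+\min\{R_c,\ I(U;Y)+L-\rho\},$$

which is the right side of (10).

*With feedback.* Use many blocks, with independent codebooks and hashes. Through $m_0$ and the leftover help, each block carries bits shared by the encoder and helper at rate $a=I(U;Y)+L$. The decoder recovers these bits without decoding $m_1$.

At the end of a block, the encoder computes $k^n$ from the feedback, so its hash is shared with the helper. As in [3], such shared state information can be sent as though it were a message. Include the hash, of rate $\rho=\min\{a,H(K|U,Y)\}$, among the shared bits of the next block. Fill the remaining shared bits from $J$, and send no $m_1$ in the last block.

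The decoder recovers all the shared bits and then every $m_1$. As the number of blocks grows, the rate approaches

$$I(X;Y|U)+\rho+\min\{R_c,\ a-\rho\},$$

which is the right side of (11). ∎

## 3 Converse

Consider rate-$R$ schemes with vanishing error probability, and let $\Omega\triangleq(J,T)$. The PMF of $(M,S^n,\Omega)$ is the product of a function of $(m,j)$ and a function of $(s^n,j,t)$. Hence

$$M-\Omega-S^n\tag{13}$$

is a Markov chain. Also, $H(M|\Omega)=H(M|J)\ge n(R-R_c)$, and the pairs $(M,\Omega)$ and $(M,T)$ determine each other. By Fano's inequality, for some $\delta_n\to0$,

$$n(R-\delta_n)\le I(M;T)+H(Y^n)-H(Y^n|M,\Omega),\tag{14}$$

$$n(R-R_c-\delta_n)\le I(M;Y^n|\Omega).\tag{15}$$

By (13), $I(S^n;\Omega)=I(S^n;M,\Omega)=I(S^n;T|M)$, so

$$I(M;T)+I(S^n;\Omega)=I(M,S^n;T)\le nR_h.\tag{16}$$

These relations hold with or without feedback. Let $\tau$ be uniform over $\{1,\dots,n\}$ and independent of everything else, and write $(S,X,Y)=(S_\tau,X_\tau,Y_\tau)$.

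### 3.1 An Upper Bound without Feedback

The difficulty is that the states need not be independent given $\Omega$. We show that any dependence among them costs rate, unless it passes through the part of each state that its input and output reveal.

**Proposition 3.** For every integer $N\ge2$, there are a $Q\in\mathcal Q$ and a variable $Z$, generated from $(U,S)$ by a channel $Q_{Z|U,S}$, such that

$$C(R_h,R_c)\le I(U,X;Y)+L-N^{-2}I(Z;S|U,X,Y),\tag{17}$$

$$C(R_h,R_c)\le R_c+I(X;Y|U)+L,\tag{18}$$

$$C(R_h,R_c)\le R_c+I(X;Y|U,Z)+N^{-1}\log(|\mathcal S||\mathcal Y|).\tag{19}$$

One may take $|\mathcal U|\le|\mathcal X||\mathcal S|+5$ and $|\mathcal Z|\le|\mathcal S|+2$.

*Proof.* Set $U=(\Omega,\tau)$. Because $X^n$ is a function of $(M,\Omega)$, (13) shows that the PMF of $(U,S,X,Y)$ has the form (3). Define

$$\Gamma\triangleq\sum_{k}H(S_k|\Omega)-H(S^n|\Omega)\ge0.$$

Then $I(S^n;\Omega)=nI(U;S)+\Gamma$, and (16) becomes

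$$I(M;T)+\Gamma\le nL.\tag{20}$$

In particular, $L\ge0$.

*Step 1: the output entropy.* For a set $A$ of times and $k\notin A$, define

$$d(k,A)\triangleq I(S_k;S_A|\Omega,X_k,Y_k).$$

Let $d_j$ be the average of $d(k,A)$ over all pairs with $|A|=j$. Since $d(k,A)$ is nondecreasing in $A$, we have $d_0\le d_1\le\dots\le d_{n-1}$. (Averaging over subsets in this way goes back to Han [11].)

Given $(M,\Omega)$, the outputs $Y_A$ are generated from $S_A$ by independent channel noise. Given $(\Omega,X_k)$, the message is independent of $(S^n,Y_k)$. Therefore

$$\begin{aligned}H(Y_k|M,\Omega,Y_A)&\ge H(Y_k|M,\Omega,S_A)\\&=H(Y_k|\Omega,X_k)-I(Y_k;S_A|\Omega,X_k)\\&=H(Y_k|\Omega,X_k)-I(S_k;S_A|\Omega)+d(k,A).\end{aligned}$$

The last step expands $I(S_k,Y_k;S_A|\Omega,X_k)=I(S_k;S_A|\Omega)$ by the chain rule.

Order the times in any way, and sum over $k$ with $A$ the set of its predecessors. The terms $I(S_k;S_A|\Omega)$ add up to $\Gamma$. Averaging over all orderings yields

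$$H(Y^n|M,\Omega)\ge nH(Y|U,X)-\Gamma+\sum_{j=0}^{n-1}d_j.\tag{21}$$

Substitute (21) in (14) and (15). Using (20), $H(Y^n)\le nH(Y)$, and $H(Y^n|\Omega)\le nH(Y|U)$, we obtain

$$R-\delta_n\le I(U,X;Y)+L-\frac1n\sum_jd_j,\tag{22}$$

$$R-R_c-\delta_n\le I(X;Y|U)+L.\tag{23}$$

*Step 2: constructing $Z$.* Let $m=n-\lfloor n/N\rfloor$. By monotonicity, $\sum_jd_j\ge(n/N)\,d_{m-1}$. By averaging, there is a set $B$ of $m$ times for which

$$\sum_{k\in B}d(k,B\setminus\{k\})\le m\,d_{m-1}.$$

For $k\in B$, put $V_k=S_{B\setminus\{k\}}$. Let $Z_k$ consist of $N$ independent samples from the conditional law of $V_k$ given $(\Omega,S_k)$, drawn with fresh randomness. For $k\notin B$, let $Z_k$ be constant. Set $Z=Z_\tau$, and note that $M-\Omega-(S^n,Z^n)$ is a Markov chain.

Fix $k\in B$. Given $(\Omega,S_k)$, the variable $V_k$ and the $N$ samples are IID and independent of $(X_k,Y_k)$. This has two consequences.

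First, by the subadditivity of entropy,

$$I(Z_k;S_k|\Omega,X_k,Y_k)\le N\,d(k,B\setminus\{k\}).$$

Summing over $k\in B$ gives

$$I(Z;S|U,X,Y)\le Nd_{m-1}\le\frac{N^2}{n}\sum_jd_j.\tag{24}$$

Second, denote the $N+1$ copies by $V^{(1)},\dots,V^{(N+1)}$, with $V_k$ last. The quantities

$$I(S_k;V^{(i)}|\Omega,V^{(1)},\dots,V^{(i-1)})=H(V^{(i)}|\Omega,V^{(1)},\dots,V^{(i-1)})-H(V_k|\Omega,S_k)$$

are nonincreasing in $i$ by exchangeability, and their sum is at most $\log|\mathcal S|$. Hence

$$I(S_k;V_k|\Omega,Z_k)\le N^{-1}\log|\mathcal S|.\tag{25}$$

(A similar chain-rule argument underlies correlation rounding [12].)

*Step 3: revealing $Z^n$ to the decoder.* Since $M$ and $Z^n$ are independent given $\Omega$,

$$I(M;Y^n|\Omega)\le I(M;Y_B|\Omega,Z^n)+\frac nN\log|\mathcal Y|.$$

The first term on the right satisfies

$$\begin{aligned}I(M;Y_B|\Omega,Z^n)&\le\sum_{k\in B}\big[H(Y_k|\Omega,Z_k)-H(Y_k|M,\Omega,Z^n,Y_{B\setminus\{k\}},V_k)\big]\\&=\sum_{k\in B}\big[H(Y_k|\Omega,Z_k)-H(Y_k|\Omega,X_k,Z_k,V_k)\big]\\&\le\sum_{k\in B}\big[I(X_k;Y_k|\Omega,Z_k)+I(S_k;V_k|\Omega,Z_k)\big].\end{aligned}$$

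The equality holds because, given $(M,\Omega,V_k)$, the variables $Y_j$ and $Z_j$ for $j\in B\setminus\{k\}$ depend only on independent randomness. Once they are removed, $M$ affects $Y_k$ only through $X_k$. The last inequality is data processing from $S_k$ to $Y_k$, together with the independence of $X_k$ and $(S^n,Z^n)$ given $\Omega$.

By (15) and (25), we conclude that

$$R-R_c-\delta_n\le I(X;Y|U,Z)+N^{-1}\log(|\mathcal S||\mathcal Y|).\tag{26}$$

The Appendix reduces the alphabets of $U$ and $Z$ to the stated sizes, so the PMFs range over a compact set. Combine (22)–(24) and (26), and let $n\to\infty$ and then $R\uparrow C(R_h,R_c)$ along convergent subsequences. This proves the proposition. ∎

### 3.2 The Converse Part of Theorem 1

Suppose that $C(R_h,R_c)=C(R_h)$. By (4) and (17), the PMF supplied by Proposition 3 belongs to $\mathcal Q^*$ only up to the penalty term, which we must show to vanish. To this end, apply the proof of Proposition 3 with $R$ arbitrarily close to $C(R_h)$, and note that (4) bounds $I(U,X;Y)+L$ by $C(R_h)$. Inequality (17) then reads

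$$C(R_h)\le I(U,X;Y)+L-N^{-2}I(Z;S|U,X,Y)\le C(R_h)-N^{-2}I(Z;S|U,X,Y).$$

Thus, for every $N$, we have $Q\in\mathcal Q^*$ and $I(Z;S|U,X,Y)=0$. Letting $N\to\infty$ along a convergent subsequence gives a PMF that has these two properties and satisfies

$$C(R_h)\le R_c+\min\{I(X;Y|U)+L,\ I(X;Y|U,Z)\}.\tag{27}$$

Define $K$ from this limiting PMF. We use the standard double-Markovity argument. Whenever $Q(u,s,x,y)>0$,

$$Q(z|u,s)=Q(z|u,s,x,y)=Q(z|u,x,y).$$

The law of $Z$ is therefore constant on each connected component, so $Z-(U,K)-(S,X,Y)$ is a Markov chain. Since $X$ is independent of $(K,Z)$ given $U$,

$$I(X;Y|U,Z)\le I(X;Y,K|U,Z)=I(X;Y|U,K,Z)=I(X;Y|U,K).$$

Substitute this, (5), and $C(R_h)=I(U;Y)+I(X;Y|U)+L$ in (27). The result is

$$R_c\ge I(U;Y)+[L-H(K|U,Y)]^+.$$

Together with Section 2, this proves (6).

Section 2 shows that $R_c^*$ is at most the expression in (6) for every $Q\in\mathcal Q^*$. Applying the converse to $R_c=R_c^*+\eta$ shows that these expressions approach $R_c^*$. To see that the value is attained, note that $C(R_h,R_c^*)=C(R_h)$: one can run a scheme of cognizance rate $R_c^*+\eta$ for a fraction $R_c^*/(R_c^*+\eta)$ of the time if $R_c^*>0$, and if $R_c^*=0$ one can fix the most favorable value of $J$ at a rate loss of about $\eta$. The converse thus applies at $R_c=R_c^*$ and supplies a minimizer with $|\mathcal U|\le|\mathcal X||\mathcal S|+5$. ∎

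### 3.3 Revealing the States

**Proposition 4.** For every SD-DMC, the right side of (8) is an upper bound on $C(R_h,R_c)$, and the right side of (9) is an upper bound on $C_{\rm fb}(R_h,R_c)$.

*Proof.* For any $U_k$ that is a function of $(\Omega,S^n)$, (13) gives

$$\begin{aligned}I(M;Y^n|\Omega)&\le I(M;Y^n|\Omega,S^n)\\&=\sum_k\big[H(Y_k|\Omega,S^n,Y^{k-1})-H(Y_k|X_k,S_k)\big]\\&\le\sum_kI(X_k;Y_k|U_k,S_k).\end{aligned}\tag{28}$$

Without feedback, take $U_k=\Omega$ and combine (15) and (28) with (22) and (23).

With feedback, take $U_k=(\Omega,S^{k-1})$ and $U=(U_\tau,\tau)$. Given $U_k$, the triple $(M,Y^{k-1},X_k)$ is a function of the message and the past channel noise. By (13), it is conditionally independent of $S_k$. The PMF thus has the form (3), and

$$H(Y_k|M,\Omega,Y^{k-1})\ge H(Y_k|U_k,X_k).$$

Also, $nI(U;S)=I(S^n;\Omega)$, so (16) gives $I(M;T)\le nL$. Inequality (14) now yields $R-\delta_n\le I(U,X;Y)+L$, while (15) and (28) yield $R-\delta_n\le R_c+I(X;Y|U,S)$.

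In both cases, the Appendix allows us to pass to the limit. ∎

## 4 Proof of Theorem 2

Almost every channel is positive, so we consider only positive $W$. Call a PMF $P$ of $(X,S)$ *optimal* if it attains the last maximum in (4), and call an input *used* if it has positive probability. We show that, for almost every $W$, no optimal PMF gives two used inputs the same posterior.

This suffices. Indeed, (7) then makes $X$ a function of $U$ under every $Q\in\mathcal Q^*$. If $C_{\rm fb}(R_h,R_c)=C(R_h)$, Proposition 4 supplies a $Q\in\mathcal Q^*$ with

$$C(R_h)\le R_c+I(X;Y|U,S)=R_c.$$

Write $p_x$ for the input probabilities, $\pi_x$ for the posteriors, and $q$ for the output PMF. Let $\pi W_x=\sum_s\pi(s)W(\cdot|x,s)$ and $r_x=\pi_xW_x$. Define

$$\Psi(W,P)=I(X;Y)-I(X;S),$$

and let $F(W)$ be its maximum in (4).

*Step 1: two properties of optimal PMFs.* First, every used input has a positive posterior. Otherwise, mix $P$ with the product of its marginals, giving the latter weight $t$. This preserves feasibility, changes $I(X;Y)$ by $O(t)$, and increases $H(S|X)$ by order $t\log(1/t)$, contradicting optimality.

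Second, let $\mathcal N$ be the null set of channels for which $Q_SW_x$ does not depend on $x$. If $W\notin\mathcal N$, then $r_x\ne q$ for every used $x$.

To see this, suppose that $r_x=q$, and fix $\tilde x\ne x$. Start from $U=X$ and, when $U=x$, replace the input by $\tilde x$ with probability $t$. The derivative of $I(U,X;Y)$ at $t=0$ is $p_xD(\pi_xW_{\tilde x}\|q)$, so optimality forces $\pi_xW_{\tilde x}=q$. The objective then does not depend on $t$, and the modified PMF lies in $\mathcal Q^*$. If $\tilde x$ is used, (7) gives $\pi_{\tilde x}=\pi_x$. Since $\tilde x$ was arbitrary, all used posteriors equal $Q_S$ and $W\in\mathcal N$.

*Step 2: choosing a channel and a direction.* The function $\Psi(\cdot,P)$ is convex, and the feasible set does not depend on $W$. Hence $F$ is convex. For optimal $P$, the gradient

$$G_{W,P}(x,s,y)=P(x,s)\log\frac{r_x(y)}{q(y)}$$

is a subgradient of $F$ at $W$. We regard it as a linear functional on perturbations whose sums over $y$ vanish.

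Fix $x\ne x'$. Let $\mathcal D$ be the set of channels having an optimal PMF under which both inputs are used and $\pi_x=\pi_{x'}$. This set is $\sigma$-compact, hence measurable. Suppose that it has positive measure.

By Alexandrov's theorem, a convex function has a second-order Taylor expansion almost everywhere [13, Section 6.4]. We can therefore choose a Lebesgue density point $W_0\in\mathcal D\setminus\mathcal N$ of $\mathcal D$ at which

$$\tilde F(W)\triangleq F(W)-F(W_0)-\langle G_0,W-W_0\rangle=\mathsf h(W-W_0)+o(\|W-W_0\|^2),\tag{29}$$

where $G_0=\nabla F(W_0)$ and $\mathsf h$ is a quadratic form.

Every subgradient $G$ at a nearby $W$ satisfies

$$\|G-G_0\|=O(\|W-W_0\|).\tag{30}$$

Indeed, with $r=\|W-W_0\|$ and any unit vector $e$, we have $r\langle G-G_0,e\rangle\le\tilde F(W+re)-\tilde F(W)=O(r^2)$.

Let $P_0$ be an optimal PMF witnessing $W_0\in\mathcal D$, with common posterior $\pi$. Choose $\alpha:\mathcal S\to\mathbb R$ of mean zero and variance one under $\pi$. For functions $b,b'$ on $\mathcal Y$ that sum to zero, put

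$$A=p_x\sum_yb(y)\log\frac{r_x(y)}{q(y)},\qquad A'=p_{x'}\sum_yb'(y)\log\frac{r_{x'}(y)}{q(y)}.$$

By Step 1, neither logarithm is constant in $y$ at $(W_0,P_0)$. We may thus fix $b$ and $b'$ so that $A=A'=1$ there. Define the perturbation

$$E(y|x,s)=\alpha(s)b(y),\qquad E(y|x',s)=-\alpha(s)b'(y),$$

with $E$ zero for the other inputs. Whenever both inputs are used,

$$\langle G_{W,P},E\rangle=\langle\pi_x,\alpha\rangle A-\langle\pi_{x'},\alpha\rangle A'.\tag{31}$$

In particular, $\langle G_0,E\rangle=0$. Each of $A$, $A'$, and $\langle\pi_x,\alpha\rangle A$ is a fixed linear function of $G_{W,P}$.

*Step 3: equal posteriors allow no second-order gain.* Since $W_0$ is a density point, there are channels $W_\epsilon=W_0+\epsilon E+o(\epsilon)$ in $\mathcal D$ as $\epsilon\downarrow0$. Let $G_\epsilon$ be the gradient for a witnessing PMF, and let $\pi_\epsilon$ be its common posterior.

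By (30), both $A$ and $A'$ equal $1+O(\epsilon)$, and $\langle\pi_\epsilon,\alpha\rangle=O(\epsilon)$. Thus (31) gives

$$\langle G_\epsilon,E\rangle=\langle\pi_\epsilon,\alpha\rangle(A-A')=O(\epsilon^2).$$

By convexity and (30),

$$\tilde F(W_\epsilon)\le\langle G_\epsilon-G_0,W_\epsilon-W_0\rangle=o(\epsilon^2).$$

Hence $\mathsf h(E)\le0$, and (29) implies

$$F(W_0+\epsilon E)\le F(W_0)+o(\epsilon^2).\tag{32}$$

*Step 4: separating the posteriors does gain.* Add $t\pi(s)\alpha(s)$ to $P_0(x,s)$ and subtract it from $P_0(x',s)$. This preserves both marginals. Because the two posteriors are equal and positive, $I(X;S)$ changes by only $O(t^2)$.

Mix the result with the product of the marginals, giving the latter weight $ct^2$. Since $R_h>0$, convexity shows that, for a large enough constant $c$, the resulting PMF $P_t$ is feasible for all small $t$ of either sign.

The function $\varphi(\epsilon,t)=\Psi(W_0+\epsilon E,P_t)$ is smooth near the origin. It is constant along $t=0$, because $\langle\pi,\alpha\rangle=0$. Optimality of $P_0$ gives $\varphi_t(0,0)=0$. By (31),

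$$\varphi_{\epsilon t}(0,0)=\frac1{p_x}+\frac1{p_{x'}}>0.$$

Therefore

$$F(W_0+\epsilon E)\ge\varphi(\epsilon,\eta\epsilon)=F(W_0)+\Big(\eta\,\varphi_{\epsilon t}(0,0)+\tfrac{\eta^2}2\varphi_{tt}(0,0)\Big)\epsilon^2+o(\epsilon^2).$$

For small $\eta>0$, the coefficient of $\epsilon^2$ is positive, contradicting (32). Thus $\mathcal D$ is null for each of the finitely many pairs $x\ne x'$. ∎

## Appendix: Cardinality Bounds

We reduce $Z$ first. Given $U=u$, the input is independent of $(S,Z)$. The PMF $Q_{S|U=u}$ and the quantities $I(X;Y|U=u,Z)$ and $H(S|U=u,X,Y,Z)$ are therefore averages over $z$ of functions of the posterior $Q_{S|U=u,Z=z}$. They comprise $|\mathcal S|+1$ real coordinates. By Carathéodory's theorem, they can be preserved by reweighting at most $|\mathcal S|+2$ values of $z$. We relabel these values so that one alphabet serves every $u$.

Next, keep the conditional laws $Q_{S,Z,X,Y|U=u}$ fixed and reweight the values of $u$. It suffices to preserve $Q_{X,S}$ and the five averages

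$$H(S|U),\quad H(Y|U),\quad H(Y|U,X),\quad I(X;Y|U,Z),\quad I(Z;S|U,X,Y).$$

These comprise $|\mathcal X||\mathcal S|+4$ coordinates, so $|\mathcal X||\mathcal S|+5$ values of $u$ suffice. Both reductions preserve the required Markov relations. For Proposition 4, only the second reduction is needed, with $Z=S$.
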